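\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[top=1.37in, bottom=1.37in, left=1.1in, right=1.1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathscr E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dg}[1]{\langle #1\rangle}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{An Axiomatic Characterization of Minimum Hellinger Distance and Power Divergence Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimum Hellinger distance estimation is a single recipe that gives robust and efficient estimates across parametric families. This paper asks how far the recipe is forced. We study rules that select a member of a model given a data distribution, without assuming that they minimize anything. We require a rule to be Fisher consistent, continuous and blind to labels, to keep an answer found in each of two strata when the strata are pooled, and to give the same answer when observations are recorded in pairs. For positive distributions on finite sample spaces and a finite parameter set with at least three points, such a rule must minimize a Cressie--Read power divergence or a weighted sum of the two Kullback--Leibler divergences. The classification extends to rules defined on all compact models, which are therefore efficient in regular models. For densities, a rule that is invariant under volume-preserving relabelling and continuous in total variation, in both data and model, must maximize $\int g^{1-\alpha}f_\theta^{\alpha}$ for some $0<\alpha<1$. Among these rules, minimum Hellinger distance alone has the smallest worst-case bias as the total variation contamination tends to zero.
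\end{abstract}

\section{Introduction}

This paper derives minimum disparity methods from elementary requirements of self-consistency. Our aim is to explain why these methods combine robustness with efficiency, and to find out what alternatives there are.

Let $\mathscr F=\{f_\theta:\theta\in\Theta\}$ be a model and $g$ the density of the data. Beran \cite{Beran} studied the value $T(g)$ of $\theta$ that minimizes the Hellinger distance $h(g,f_\theta)=\|g^{1/2}-f_\theta^{1/2}\|_2$. It is continuous under contamination of $g$, and yet it loses no information when the model holds. Other disparities behave similarly \cite{CR,Lindsay}. Wu and Hooker \cite{WH} combine $T$ with a nonparametric posterior for $g$, applying it either to the posterior mean (MHB) or to each posterior draw (BMH). They remark that they know of no other generic methods that are robust, efficient and easily used in a Bayesian analysis.

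Robustness and efficiency alone do not single out disparities, since $\rho$-estimators and $\rho$-posteriors have both properties under regularity conditions \cite{BBS,BB}. We start instead from the word \emph{generic}. A generic method returns an answer for every model, so we can ask that its answers to related problems agree. We make two such demands. If the method selects $\theta$ in each of two strata, it should select $\theta$ when they are pooled; this rules out a form of Simpson's paradox. And it should not matter whether the sampling unit is one observation or a pair of independent observations.

We show that these demands, together with Fisher consistency, continuity and indifference to labels, determine the method up to one real parameter. We do not assume that the method optimizes a criterion, that it behaves consistently on nested models, that it respects sufficiency, or that it is differentiable. All of these are conclusions, and so is efficiency. When continuity is required in total variation, only the maximizers of $\int g^{1-\alpha}f_\theta^\alpha$ with $0<\alpha<1$ remain. Worst-case bias under small total variation contamination then selects $\alpha=1/2$.

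Most earlier characterizations begin with a numerical quantity. Chentsov's theorem \cite{Chentsov,AJLS} characterizes the Fisher metric by invariance under sufficiency, and Dowty \cite{Dowty} also uses invariance under repeated sampling. Mu, Pomatto, Strack and Tamuz \cite{MPST} show that additive divergences obeying the data processing inequality are mixtures of R\'enyi divergences. Sums of Kullback--Leibler divergences are characterized as costs of experiments in \cite{PST}. The axioms of Shore and Johnson \cite{SJ} lead to R\'enyi divergences \cite{Uffink}, but presuppose a variational principle. The closest work that does not is that of Csisz\'ar \cite{Csiszar}, who derives divergences for rules that select from affine constraint sets, assuming locality and consistency on nested sets. Our condition on strata is the reinforcement axiom of voting theory \cite{Smith,Young,Myerson}; a related axiom is applied to inference in \cite{GS}. The new step is to combine it with pairing, which imposes a functional equation on a ring of statistical problems.

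Section 2 states the conditions and proves the classification. Efficiency is treated in Section 3 and robustness in Section 4. Section 5 shows by examples that the conditions are needed, and Section 6 discusses their scope.

\section{Minimum Disparity Estimates}

Until Subsection 2.4 we fix $\Theta=\{1,\ldots,m\}$ with $m\ge3$. A \emph{problem} $\E=(g;f_1,\ldots,f_m)$ consists of strictly positive probability vectors on some finite sample space. A \emph{method} assigns to every problem a nonempty set $T(\E)\subset\Theta$.

For $0<w<1$, the stratified problem $w\E\oplus(1-w)\E'$ lives on the disjoint union of the two sample spaces. Its data distribution is $(wg,(1-w)g')$ and its model is $(wf_\theta,(1-w)f'_\theta)$. The paired problem $\E^{\otimes2}$ has data distribution $g(x)g(y)$ and model $f_\theta(x)f_\theta(y)$. We use the following conditions.

\begin{description}
\item[A1] (Labels) Renaming the outcomes does not change $T$, and permuting the parameter values permutes $T$ accordingly.
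\item[A2] (Fisher consistency) If $g$ belongs to the model, then $T(\E)=\{\theta:f_\theta=g\}$.
\item[A3] (Strata) If $T(\E)\cap T(\E')\neq\emptyset$, then $T(w\E\oplus(1-w)\E')=T(\E)\cap T(\E')$.
\item[A4] (Pairs) $T(\E^{\otimes2})=T(\E)$.
\item[A5] (Continuity) If problems $\E_n$ on one sample space converge to a problem $\E$, and $\theta\in T(\E_n)$ for all $n$, then $\theta\in T(\E)$.
\end{description}

Write $\rho_\alpha(g,f)=\int g^{1-\alpha}f^\alpha$ and $K(g,f)=\int g\log(g/f)$, with sums in place of integrals on finite spaces. The disparities that will appear are
\begin{equation}\label{list}
\begin{aligned}
D_\alpha(g,f)&=\frac{1-\rho_\alpha(g,f)}{\alpha(1-\alpha)}, &&\alpha\in\mathbb R\setminus\{0,1\},\\
J_\beta(g,f)&=(1-\beta)K(g,f)+\beta K(f,g), &&\beta\in[0,1].
\end{aligned}
\end{equation}
Thus $D_{1/2}=2h^2$, and $J_0$ gives maximum likelihood. Each disparity in (\ref{list}) has the form $\int g\,\varphi(f/g)$ with $\varphi$ smooth and strictly convex, $\varphi(1)=\varphi'(1)=0$ and $\varphi''(1)=1$. We denote by $T_D$ the method that returns all minimizers of $D(g,f_\theta)$. In the three lemmas below, $T$ is any method satisfying A1--A5.

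\subsection{Strata and Scores}

We first encode problems so that stratification is addition and pairing is squaring. Let $G=(0,\infty)^{m+1}$, a group under coordinatewise multiplication, with points $v=(v_0,\ldots,v_m)$. Let $R$ be the ring of finite formal sums $a=\sum_v a_v[v]$ with rational coefficients and product $[v][v']=[vv']$. For $t>0$ put $\dg t=[t\one]$, so that $\dg1$ is the unit. The maps $\chi_j(a)=\sum_va_vv_j$ are ring homomorphisms onto $\mathbb R$. Define the subring
\[
V=\{a\in R:\chi_0(a)=\cdots=\chi_m(a)\},
\]
and write $\chi(a)$ for the common value. Let $C$ be the set of nonzero elements of $V$ with nonnegative coefficients. Permutations $\sigma$ of $\Theta$ act on $V$, and we call an element \emph{symmetric} if all of them fix it. We write $a_n\to a$ if $a_n=\sum_{i\le k}r_i[v^{n,i}]$ and $a=\sum_{i\le k}r_i[v^i]$, with $k$ and the $r_i$ fixed and $v^{n,i}\to v^i$ in $G$. Continuity on $V$ refers to these sequences.

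An element $a\in C$ with integer coefficients describes a problem. For each $v$ it has $a_v$ outcomes at which $(g,f_1,\ldots,f_m)=v/\chi(a)$. By A1 this defines $T(a)$. The sum $a+b$ describes a stratified problem with $w=\chi(a)/\chi(a+b)$, and $a^2$ describes the paired problem. By A3, $T(ka)=T(a)$ for positive integers $k$, so $T$ extends to $C$. By A1, $T(s)=\Theta$ for symmetric $s\in C$.

For $a=\sum_ir_i[v^i]\in V$ and $L$ large, the element
\[
s=\sum_i(|r_i|+1)\sum_\sigma\sigma\big([v^i]+[L\one-v^i]\big)
\]
of $C$ is symmetric, and $a+s\in C$. Set $T(a)=T(a+s)$. Any other symmetric $s'\in C$ with $a+s'\in C$ gives the same set, since both equal $T(a+s+s')$. The extended $T$ is equivariant under permutations and unchanged by positive rational scaling. By A3 and A5,
\begin{align}
&T(a+b)=T(a)\cap T(b)\quad\text{whenever the right side is nonempty},\label{reinf}\\
&T(a_n)\subset T(a)\quad\text{for large $n$, whenever }a_n\to a.\label{closed}
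\end{align}
For (\ref{closed}), note that $s$ moves continuously with the points $v^i$.

The next lemma is a version of the scoring rule theorems of \cite{Smith,Young,Myerson}. We include a proof because our outcomes are constrained to sum to one, and because we do not assume an Archimedean axiom.

\begin{Lemma}\label{scores}
There is an additive, continuous and equivariant map $S:V\to\mathbb R^m$ such that $T(a)=\arg\max_jS_j(a)$ for all $a\in V$.
\end{Lemma}

\begin{proof}
Step 1: reference problems. Let $e_j(\eta)\in C$ be the problem with two outcomes in which $g=f_j=(\frac12,\frac12)$ and $f_k=(\frac12+\eta,\frac12-\eta)$ for $k\ne j$. By A2, $T(e_j(\eta))=\{j\}$ for $0<\eta<\frac12$. Put $e_j=e_j(\frac14)$ and $e(y)=\sum_jy_je_j$ for $y\in\mathbb Q^m$. We claim that
\begin{equation}\label{ey}
T(e(y))=\arg\max_j y_j .
\end{equation}
First let $y$ be the indicator of a nonempty set $A$. If $T(e(y))$ contained some $k\notin A$, then $T(e(y)+e_k)=\{k\}$ by (\ref{reinf}). This is impossible, because $e(y)+e_k$ is unchanged by exchanging $k$ with a point of $A$. Hence $T(e(y))\subset A$, with equality by symmetry. A general $y$ is a multiple of $\one$ plus a positive combination of indicators of its upper level sets, so (\ref{ey}) follows from (\ref{reinf}).

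Step 2: if $T(b)=\{j\}$ and $a\in V$, then $T(Nb+a)=\{j\}$ for all large integers $N$. Let $a_t\in V$, $0\le t\le1$, be obtained from $a$ by replacing each point $v$ by $(1-t)v_0\one+tv$. Then $a_0$ is symmetric and $a_1=a$. By (\ref{closed}), $T(b\pm(a_{t'}-a_t))=\{j\}$ for all $t'$ in a neighborhood of any given $t$. Since $[0,1]$ is connected, there are $0=t_0,t_1,\ldots,t_N=1$ with $T(b+a_{t_i}-a_{t_{i-1}})=\{j\}$ for every $i$. Adding these elements and $a_0$ gives $T(Nb+a)=\{j\}$. Further copies of $b$ preserve this.

Step 3: construction of $S$. Fix $a$, and choose $N$ with $T(Ne_k-a)=\{k\}$ for all $k$. Let $\Sigma$ be the simplex $\{x\in[0,\infty)^m:\sum_jx_j=mN+1\}$. Let $F_j$ be the closure of the set of rational $x\in\Sigma$ with $j\in T(a+e(x))$. If $k\in T(a+e(x))$, then $T(e(x)+Ne_k)=\{k\}$. Some coordinate of $x$ exceeds $N$, so (\ref{ey}) forces $x_k>0$. Therefore each face of $\Sigma$ is covered by the closed sets $F_j$ that belong to its vertices. The Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM} states that such sets have a common point $x^*$. Let $S(a)=c\one-x^*$, with $c$ chosen so that the coordinates sum to zero. Then, for $y\in\mathbb Q^m$,
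\begin{equation}\label{price}
\text{if $y+S(a)$ has its unique maximum at $j$, then }T(a+e(y))=\{j\}.
\end{equation}
To see this, take a rational $x$ close to $x^*$ with $j\in T(a+e(x))$, and add $e(y-x)$.

Only one vector with zero sum has property (\ref{price}). Indeed, if $S\neq S'$ both had it, a generic rational $y$ near $-(S+S')/2$ would give $y+S$ and $y+S'$ different unique maximizers. Hence $S$ is equivariant, and $S(e(y))-y$ is a multiple of $\one$. Suppose that $z=y+S(a)+S(b)$ has its unique maximum at $j$. Take a rational $y'$ near $z/2-S(a)$. Then $y'+S(a)$ and $y-y'+S(b)$ are both near $z/2$, so $T(a+b+e(y))=\{j\}$ by (\ref{price}) and (\ref{reinf}). By uniqueness, $S(a+b)=S(a)+S(b)$.

Step 4: ties and continuity. Let $j\in T(a)$. For small generic rational $y$ with unique maximum at $j$, we have $T(a+e(y))=\{j\}$, so $j$ maximizes $y+S(a)$ by (\ref{price}). Letting $y\to0$ shows that $j$ maximizes $S(a)$. Applying this to $Nb-e_j$, with $N$ from Step 2, shows that $j$ is the unique maximizer of $S(b)$ whenever $T(b)=\{j\}$.

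Conversely, suppose that $j$ maximizes $S(a)$. Then it is the unique maximizer of $S(a+e_j(\eta))$, so $T(a+e_j(\eta))=\{j\}$. Since $e_j(0)$ is symmetric, letting $\eta\to0$ gives $j\in T(a)$.

Finally, let $a_n\to a$ and fix $N$. By (\ref{closed}), $T(e_j+N(a_n-a))=\{j\}$ for large $n$. Hence $(S_j-S_k)(a_n-a)\ge-1/N$ for all $j,k$ and large $n$, which proves continuity.
\end{proof}

\subsection{Pairs and the Form of the Scores}

Put $\Phi=S_1-S_2$, and let $\tau$ exchange the parameter values $1$ and $2$. Then $\Phi\circ\tau=-\Phi$ and $\Phi(e_1)=1$.

\begin{Lemma}\label{sine}
There are a continuous additive map $\Psi:V\to\mathbb R$ and a real number $\kappa$ such that $\Psi\circ\tau=\Psi$, $\Psi(\dg1)=1$ and, for all $a,b\in V$,
\begin{align}
\Phi(ab)&=\Phi(a)\Psi(b)+\Psi(a)\Phi(b),\label{sin}\\
\Psi(ab)&=\Psi(a)\Psi(b)+\kappa\,\Phi(a)\Phi(b).\label{cos}
\end{align}
\end{Lemma}

\begin{proof}
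Fix $a,b\in C$ and let $c(x)=x_1e_1+x_2e_2+x_3a+x_4b$ for $x\in\mathbb Q^4$. The functions $S_j(c(x))$ and $\ell(x)=\Phi(c(x))$ extend to linear forms on $\mathbb R^4$, and $Q(x)=\Phi(c(x)^2)$ extends to a quadratic form. Let $U\subset(0,\infty)^4$ be the open set on which $S_1$ and $S_2$ both exceed all the other scores. It meets the hyperplane $\ell=0$ near $(1,1,0,0)$.

At a rational point of $U$ with $\ell>0$ we have $T(c(x))=\{1\}$, so $Q>0$ by A4. Similarly $Q<0$ at rational points of $U$ with $\ell<0$. Thus $Q$ vanishes on a nonempty open part of the hyperplane, and hence on all of it. The associated bilinear form therefore vanishes at the pair $(-\Phi(a),0,1,0)$, $(-\Phi(b),0,0,1)$. This is (\ref{sin}) with
\[
\Psi(a)=\Phi(e_1a)-\tfrac12\Phi(e_1^2)\Phi(a).
\]
The identity extends by additivity to $V=C-C$.

Taking $a=b=e_1$, and then only $a=e_1$, shows that (\ref{sin}) determines $\Psi$. Since $\Psi\circ\tau$ also satisfies it, $\Psi\circ\tau=\Psi$. Taking $a=e_1$ and $b=\dg1$ gives $\Psi(\dg1)=1$. Expanding $\Phi(e_1(ab))=\Phi((e_1a)b)$ by (\ref{sin}) gives
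\[
\Psi(ab)-\Psi(a)\Psi(b)=\{\Psi(e_1a)-\Psi(e_1)\Psi(a)\}\Phi(b).
\]
The same identity for the pair $(e_1,a)$ shows that the braces equal $\kappa\Phi(a)$, with $\kappa=\Psi(e_1^2)-\Psi(e_1)^2$.
\end{proof}

Equation (\ref{sin}) is the sine addition law, and the passage to (\ref{cos}) is the classical way of solving it \cite{Aczel}. Here it holds only on the subring $V$, and this creates the additional solutions (c) below.

\begin{Lemma}\label{forms}
Write $f_0=g$. As a function of the problem, $\Phi$ has one of the following forms, where $c\ne0$ and the $z_j$ are complex constants and the $c_{jk}$ are real:
\begin{itemize}
\item[(a)] $c\sum_x g^{z_0}\big(f_1^{z_1}f_2^{z_2}-f_1^{z_2}f_2^{z_1}\big)\prod_{k\ge3}f_k^{z_k}$, with $z_1\ne z_2$;
\item[(b)] $c\sum_x g^{z_0}f_1^{z_1}f_2^{z_2}\log(f_1/f_2)\prod_{k\ge3}f_k^{z_k}$, with $z_1=z_2$;
\item[(c)] $\sum_{j,k=0}^m c_{jk}K(f_j,f_k)$.
\end{itemize}
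\end{Lemma}

\begin{proof}
The kernels $\fa_j$ of the $\chi_j$ are distinct maximal ideals of $R$, and $\fa=\bigcap_j\fa_j$ is contained in $V$. By Lemma \ref{sine}, $\xi=\Psi+\sqrt\kappa\,\Phi$ is a continuous unital ring homomorphism from $V$ to $\mathbb C$.

If $\xi(u)\neq0$ for some $u\in\fa$, then $a\mapsto\xi(au)/\xi(u)$ is the unique extension of $\xi$ to a homomorphism on $R$. It is continuous and multiplicative on $G$, so $\xi([v])=v^z:=\prod_jv_j^{z_j}$ for some $z\in\mathbb C^{m+1}$. If instead $\xi$ vanishes on $\fa$, then $t\mapsto\xi(\dg t)$ is continuous and additive, hence equal to $t$. Since $a-\dg{\chi(a)}\in\fa$ for $a\in C$, we get $\xi=\chi$. This is again of the form $v^z$, with $z=(1,0,\ldots,0)$.

Case 1: $\kappa\neq0$. Then $\Phi=(\xi-\xi\circ\tau)/(2\sqrt\kappa)$, which is (a).

Case 2: $\kappa=0$ and $\xi(u)\ne0$ for some $u\in\fa$. Here $\xi=\Psi$ is invariant under $\tau$, so $z_1=z_2$ by uniqueness of the extension. Extend $\Phi$ to $R$ by
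\[
\Phi(a)=\{\Phi(au)-\xi(a)\Phi(u)\}/\xi(u).
\]
Expanding $\Phi(au\cdot bu)=\Phi(abu\cdot u)$ shows that (\ref{sin}) holds on $R$. Thus $\Phi([v])/v^z$ is a continuous homomorphism from $G$ to $\mathbb R$, that is, a linear combination of the $\log v_j$. Writing $\Phi=(\Phi-\Phi\circ\tau)/2$ on $V$ gives (b).

Case 3: $\kappa=0$ and $\Psi=\chi$. By (\ref{sin}), $\Phi$ vanishes on $\fa^2$, and $\Phi(\dg ta)=t\Phi(a)$. We first show that splitting an outcome does not change $\Phi$. Fix $0<s<1$ and let $\delta=\dg s+\dg{1-s}-\dg1\in\fa$. Since $[v]+[v']-[v+v']\in\fa$, the continuous function $v\mapsto\Phi([v]\delta)$ is additive, hence linear. It changes sign under $\tau$, so it equals $\gamma(v_1-v_2)$ for some $\gamma$.

In $e_1$, replace one outcome $[v]$ by $[v](\dg1+\delta)^N$, which splits it into $2^N$ outcomes. This adds $N\gamma(v_1-v_2)$ to $\Phi$. The new problem still has $g=f_1$, so $\Phi$ stays nonnegative for all $N$. The two outcomes of $e_1$ give opposite signs to $v_1-v_2$, so $\gamma=0$. Thus $\Phi$ vanishes on the ideal $\fb\subset\fa$ generated by all such $\delta$. Modulo $\fb$ the map $t\mapsto\dg t$ is additive, so $\fb$ contains every $\sum_ir_i\dg{t_i}$ with $\sum_ir_it_i=0$.

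The ideals $\fa_j^2$ are pairwise comaximal and have intersection $\fa^2$. By the Chinese remainder theorem there are $u_j\in R$ congruent to $1$ modulo $\fa_j^2$ and to $0$ modulo $\fa_k^2$ for $k\neq j$. For $a\in V$ put $a^{(j)}=\sum_va_v\dg{v_j}$. Then $a^{(j)}-a^{(0)}\in\fb$, so
\[
a-a^{(0)}\equiv\sum_{j=0}^mu_j(a-a^{(j)})\pmod{\fa^2+\fb}.
\]
Also $\Phi(a^{(0)})=0$ by symmetry. Hence $\Phi(a)=\sum_j\sum_va_v\phi_j(v)$, where $\phi_j(v)=\Phi\big(u_j([v]-\dg{v_j})\big)$. Since $u_j([v]-\dg{v_j})([v']-\dg{v'_j})\in\fa^2$, we have
\[
\phi_j(vv')=v'_j\phi_j(v)+v_j\phi_j(v').
\]
So $\phi_j(v)/v_j$ is a continuous homomorphism that vanishes on multiples of $\one$. It follows that $\phi_j(v)=\sum_kc_{jk}v_j\log(v_j/v_k)$, which is (c).
\end{proof}

\subsection{Classification for Finite Models}

\begin{Theorem}\label{main}
Let $m\ge3$. A method on finite, strictly positive problems satisfies A1--A5 if and only if it equals $T_D$ for one of the disparities in (\ref{list}). Distinct disparities in (\ref{list}) give different answers on some model with two distinct members.
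\end{Theorem}

\begin{proof}
Each $D$ in (\ref{list}) is continuous and vanishes only for $f=g$. On a stratified problem it is the weighted average of its values on the strata. Pairing squares $\rho_\alpha$ and doubles $J_\beta$. So $T_D$ satisfies A1--A5.

For the converse, we first show that $\Phi$ does not involve $f_3,\ldots,f_m$. On two outcomes, take $g=f_1=(r_1,1-r_1)$, $f_2=(r_1+s,1-r_1-s)$ and $f_k=(r_k,1-r_k)$ for $k\ge3$. By A2, $\Phi\geq0$ with equality at $s=0$, so its derivative in $s$ vanishes there. In cases (a) and (b) this reads
\[
\Big(\frac{r_1}{1-r_1}\Big)^{z_0+z_1+z_2-1}\prod_{k\ge3}\Big(\frac{r_k}{1-r_k}\Big)^{z_k}=1 .
\]
As the $r_k$ are arbitrary, $z_0+z_1+z_2=1$ and $z_k=0$ for $k\ge3$. In case (c), write $\Phi=(\Phi-\Phi\circ\tau)/2$. The terms that involve $f_k$, $k\ge3$, are then
\[
b_k\{K(f_k,f_1)-K(f_k,f_2)\}+b'_k\{K(f_1,f_k)-K(f_2,f_k)\},
\]
and the remaining terms are $O(s^2)$. At $r_1=\frac12$ the derivative is
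$\sum_{k\ge3}[2b_k(2r_k-1)+b_k'\log\{r_k/(1-r_k)\}]$, so $b_k=b'_k=0$.

We may therefore write $S_i-S_j=\Phi(g;f_i,f_j)$. Put $D(g,f)=\Phi(g;g,f)$. Taking $f_3=g$ in $S_1-S_2=(S_3-S_2)-(S_3-S_1)$ gives
\begin{equation}\label{cocycle}
\Phi(g;f_1,f_2)=D(g,f_2)-D(g,f_1).
\end{equation}
Thus $T=T_D$. Moreover $D(g,g)=0$, and $D(g,f)>0$ for $f\ne g$ by A2.

It remains to identify $D$. Regard $t=f/g$ as a random variable under $g$. It can have any finitely supported law on $(0,\infty)$ with mean one. We use two facts. First, if $E\psi(t)=0$ for all these laws, then $\psi(t)$ is a multiple of $t-1$, as two-point laws show. Second, the functions $t^z$ and $t^z\log t$, $z\in\mathbb C$, are linearly independent.

In cases (a) and (b), put $\psi_0(t)=t^{z_2}$. Put $\psi_1(t)=c(t^{z_2}-t^{z_1})$ in case (a), and $\psi_1(t)=-ct^{z_2}\log t$ in case (b). With $t_j=f_j/g$,
\[
\Phi=E\{\psi_0(t_1)\psi_1(t_2)-\psi_1(t_1)\psi_0(t_2)\},\qquad D(g,f)=E\psi_1(t).
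\]
On a product sample space we can make $t_1$ and $t_2$ independent. Then (\ref{cocycle}) becomes
\[
\{E\psi_0(t_1)-1\}E\psi_1(t_2)=E\psi_1(t_1)\{E\psi_0(t_2)-1\}.
\]
Fix a nonconstant $t_2$, so that $E\psi_1(t_2)>0$. By the first fact, $\psi_0-\lambda\psi_1$ is affine in $t$ for some $\lambda$. It equals $1$ at $t=1$, so by the second fact $z_1$ or $z_2$ lies in $\{0,1\}$.

In case (a) it follows that $D=c'(1-\rho_\alpha)$, where $\alpha$ is the other exponent. Since $D$ is real and not identically zero, the two facts show that $\alpha$ is real and different from $0$ and $1$. Positivity makes $D$ a positive multiple of $D_\alpha$. In cases (b) and (c), $D$ is a linear combination of $K(g,f)$ and $K(f,g)$. Either divergence can tend to infinity while the other stays bounded, so both coefficients are nonnegative. Hence $D$ is a positive multiple of some $J_\beta$.

For the last assertion, take the data distribution $(wg,(1-w)g')$ and the two candidates $(wf,(1-w)g')$ and $(wg,(1-w)f')$. They tie exactly when $wD(g,f)=(1-w)D(g',f')$. So models with two members determine $D$ up to a constant factor. By the two facts, no two disparities in (\ref{list}) are proportional.
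\end{proof}

\subsection{Compact Models and Densities}

We now let $\Theta$ be any compact metric space and require $\theta\mapsto f_\theta$ to be continuous in $L_1$. We consider two settings.
\begin{itemize}
\item[(i)] The sample spaces are finite and all probabilities are positive, as before.
\item[(ii)] The sample spaces are measure spaces isomorphic, up to null sets, to $\mathbb R$ with Lebesgue measure, and all densities are allowed. This class contains every $\mathbb R^d$ and is closed under products and disjoint unions.
\end{itemize}
Conditions A2--A4 are unchanged. The other two become:
\begin{description}
\item[A1$'$] Whether $\theta$ is selected depends only on $g$, $f_\theta$ and the set $\mathscr F$. It is unchanged by measure-preserving isomorphisms of sample spaces.
\item[A5$'$] Suppose that $g_n\to g$ and $f_n\to f$ in $L_1$, and that $\mathscr F_n\to\mathscr F$ in the Hausdorff distance of $L_1$. If $f_n$ is selected from $\mathscr F_n$ for $g_n$, then $f$ is selected from $\mathscr F$ for $g$.
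\end{description}
In setting (ii), A5$'$ is qualitative robustness to small total variation errors in the data distribution and in the model.

\begin{Theorem}\label{general}
In setting (i), the methods satisfying A1$'$, A2--A4 and A5$'$ are exactly the $T_D$ with $D$ in (\ref{list}). In setting (ii), they are exactly
\[
T_\alpha(g)=\arg\max_{\theta\in\Theta}\int g^{1-\alpha}f_\theta^\alpha,\qquad 0<\alpha<1 .
\]
\end{Theorem}

\begin{proof}
For $0<\alpha<1$, H\"older's inequality gives
\begin{equation}\label{holder}
|\rho_\alpha(g,f)-\rho_\alpha(g',f')|\le\|g-g'\|_1^{1-\alpha}+\|f-f'\|_1^\alpha .
\end{equation}
With this, the stated methods satisfy the conditions as in Theorem \ref{main}.

Now let $T$ satisfy the conditions. In setting (ii), represent each outcome of a finite problem by a cell of unit measure, with all densities zero off these cells. By A1$'$ this representation respects stratification and pairing. In either setting, Theorem \ref{main} gives for each $m\ge3$ a disparity $D$ with $T=T_D$ on finite problems. Repeating a member does not change a model, so the last part of that theorem shows that $D$ does not depend on $m$. In setting (ii), the equality $T=T_D$ also holds when all cells have measure $1/N$. Indeed, $N$ equally weighted strata, each a copy of the problem, form a problem with unit cells, and A3 applies.

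Next we restrict $D$ in setting (ii). Unless $D=D_\alpha$ with $0<\alpha<1$, the ratio $\varphi(t)/(1+t)$ is unbounded. In that case choose $\eta_n\to0$ and $t_n$ with $\eta_n\varphi(t_n)/(1+t_n)\to\infty$. Take three cells. Give the third probability $\eta_n/(1+t_n)$ under $g$ and $f_2$, and $\eta_nt_n/(1+t_n)$ under $f_1$. Divide the remaining mass equally under $g$ and $f_1$, and in the ratio $1:2$ under $f_2$. Then $D(g,f_1)\to\infty$ while $D(g,f_2)$ stays bounded, so $f_2$ is eventually selected. In the limit $g=f_1\ne f_2$, which contradicts A2 and A5$'$.

Finally, let $\E$ be any problem, and let $\theta^*$ minimize $D(g,f_\theta)$. Approximate $\E$ by problems $\E_n$ with finite models whose first members tend to $f_{\theta^*}$. In setting (ii), use step densities that are positive on a common finite family of cells of measure $1/N_n$. By (\ref{holder}), or by compactness in setting (i), the first member minimizes $D$ in $\E_n$ up to an error tending to zero. If $\eta_n\to0$ slowly enough, it is therefore selected in $\frac12\E_n\oplus\frac12e_1(\eta_n)$. In the limit all densities on the second stratum coincide. So A5$'$, A2 and A3 give $\theta^*\in T(\E)$. This proves $T_D\subset T$ for all problems.

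Conversely, let $\theta^*\in T(\E)$. Let $\E'$ have $g'=(\frac12,\frac12)$ and $f'_\theta=(\frac12+\eta d_\theta,\frac12-\eta d_\theta)$, where $d_\theta=\|f_\theta-f_{\theta^*}\|_1$ and $0<\eta<\frac14$. By A2 and A3, $T(\frac12\E\oplus\frac12\E')=\{\theta:d_\theta=0\}$. This set contains the minimizers of $D$ in the stratified problem, which exist by compactness. Hence $\theta^*$ minimizes $D(g,f_\theta)+D(g',f'_\theta)$. Letting $\eta\to0$ completes the proof.
\end{proof}

\section{Efficiency}

The efficiency of minimum disparity methods is classical \cite{Beran,CR,Lindsay}. By Theorem \ref{general} it now follows from conditions that mention neither likelihood nor variance. We give the short argument in the form needed for MHB and BMH. In this section $T(g)$ denotes any selected value.

\begin{Theorem}\label{eff}
Let $T$ satisfy the conditions of Theorem \ref{general}, in either setting. Let $\Theta\subset\mathbb R^p$ be compact and $\theta\mapsto f_\theta$ one-to-one. Suppose that the model is differentiable in quadratic mean at an interior point $\theta_0$, with score $\dot\ell$ and nonsingular information $I$. Put $\tilde T=I^{-1}\dot\ell$.
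\begin{itemize}
\item[1.] If $t\mapsto g_t$ is differentiable in quadratic mean at $g_0=f_{\theta_0}$ with score $q$, then
$t^{-1}\{T(g_t)-\theta_0\}\to\int\tilde Tq\,f_{\theta_0}$.
\item[2.] Suppose also that, near $\theta_0$, the densities have a common support on which the first two $\theta$-derivatives of $\log f_\theta$ exist and are uniformly bounded. Then, as $h(g,f_{\theta_0})\to0$,
\begin{equation}\label{expand}
T(g)-\theta_0=\int\tilde Tg+O\big(h^2(g,f_{\theta_0})\big).
\end{equation}
\end{itemize}
\end{Theorem}

\begin{proof}
Write $D(g,f)=\int k(f/g)(f^{1/2}-g^{1/2})^2$, where $k(t)=\varphi(t)/(t^{1/2}-1)^2$ and $k(1)=2$. In setting (ii), $k$ is continuous and positive on $[0,\infty]$. In setting (i), the ratios $f_\theta/g$ stay in a compact subset of $(0,\infty)$ for $g$ near $f_{\theta_0}$. In both cases $D$ lies between two positive multiples of $h^2$. The assumptions on the model give $h(f_\theta,f_{\theta_0})\ge c|\theta-\theta_0|$. Hence $|T(g)-\theta_0|$ and $h(g,f_{T(g)})$ are $O(h(g,f_{\theta_0}))$.

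Part 1: Let $t\to0$ and $u_t\to u$. Then $t^{-2}(f_{\theta_0+tu_t}^{1/2}-g_t^{1/2})^2$ tends in $L_1$ to $\frac14(u^\top\dot\ell-q)^2f_{\theta_0}$. The bounded factor $k$ tends to $2$ in $f_{\theta_0}$-measure. Thus
\[
t^{-2}D(g_t,f_{\theta_0+tu_t})\to\frac12\int(u^\top\dot\ell-q)^2f_{\theta_0}.
\]
Every limit point of the bounded family $t^{-1}\{T(g_t)-\theta_0\}$ therefore minimizes the right side. The minimizer is unique and equals $\int\tilde Tqf_{\theta_0}$.

Part 2: Set the scores $\dot\ell_\theta$ to zero off the support, and abbreviate $h=h(g,f_{\theta_0})$. For small $h$ the point $\theta=T(g)$ is interior and solves $\int\dot\ell_\theta f_\theta\,\varphi'(f_\theta/g)=0$. We have
\[
|f\varphi'(f/g)-(f-g)|\le c'(f^{1/2}-g^{1/2})^2 .
\]
In setting (i) this is Taylor's theorem. In setting (ii) the left side equals $\alpha k(f/g)(f^{1/2}-g^{1/2})^2$. So $\int\dot\ell_\theta(g-f_\theta)=O(h^2)$. Replacing $\dot\ell_\theta$ by $\dot\ell$ costs $O(|\theta-\theta_0|\,\|g-f_\theta\|_1)=O(h^2)$. Since $\int\dot\ell f_\theta=I(\theta-\theta_0)+O(h^2)$, we obtain (\ref{expand}).
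\end{proof}

Expansion (\ref{expand}) reduces both Bayesian methods to a linear functional that is the same for every $T$. Let $X_1,\ldots,X_n$ be independent with density $f_{\theta_0}$, let $Z_n=n^{-1}\sum_i\tilde T(X_i)$, and take a measurable selection from $T$. Suppose that $\sqrt n\,h^2(g,f_{\theta_0})\to0$ in posterior probability, and that the posterior law of $\sqrt n(\int\tilde Tg-Z_n)$ tends weakly to $N(0,I^{-1})$ in probability. Then so does the BMH posterior of $\sqrt n(T(g)-\theta_0-Z_n)$. Similarly, if the posterior mean $g_n^*$ satisfies $h^2(g_n^*,f_{\theta_0})=o_p(n^{-1/2})$ and $\int\tilde Tg_n^*=Z_n+o_p(n^{-1/2})$, then $\sqrt n(T(g_n^*)-\theta_0)$ is asymptotically $N(0,I^{-1})$. These hypotheses hold for a fixed Dirichlet prior on a finite sample space. See \cite{CaRo} for the corresponding posterior theory under random histogram priors.

\section{Robustness properties}

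All the methods $T_\alpha$ have the same influence function, so we compare them by their bias under contamination, in the spirit of \cite{DL}. Write $\TV(g,f)=\frac12\|g-f\|_1$, and define
\[
b(T,\epsilon)=\sup\{\TV(f_\theta,f_{\theta_0}):\ \TV(g,f_{\theta_0})\le\epsilon,\ \theta\in T(g)\}.
\]
The supremum is over all problems in setting (ii) and all $\theta_0$. It allows a fraction $\epsilon$ of the distribution to be removed and replaced.

\begin{Theorem}\label{bias}
Let $T$ satisfy the conditions of Theorem \ref{general} in setting (ii). Then $\lim_{\epsilon\to0}b(T,\epsilon)/\sqrt\epsilon$ exists and is at least $\sqrt2$. Equality holds if and only if $T$ is the minimum Hellinger distance method.
\end{Theorem}

\begin{proof}
We have $T=T_\alpha$, and we show that the limit is $\{2\alpha(1-\alpha)\}^{-1/2}$. Since $g^{1-\alpha}f^\alpha\ge\min(g,f)$, a selected $\theta$ has $\rho:=\rho_\alpha(g,f_\theta)\ge\rho_\alpha(g,f_{\theta_0})\ge1-\epsilon$. Let $r=g^{1-\alpha}f_\theta^\alpha/\rho$. Pinsker's inequality and the triangle inequality give Gilardoni's bound \cite{Gil},
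\[
-\log\rho=(1-\alpha)K(r,g)+\alpha K(r,f_\theta)\ge2\alpha(1-\alpha)\TV^2(g,f_\theta).
\]
Hence $b(T_\alpha,\epsilon)\le\epsilon+[-\log(1-\epsilon)/\{2\alpha(1-\alpha)\}]^{1/2}$.

For the lower bound, let $g$ be uniform on $[0,1]$ and $f_1$ uniform on $[\epsilon,1+\epsilon]$. Then $\TV(g,f_1)=\epsilon$ and $\rho_\alpha(g,f_1)=1-\epsilon$. Let $f_2$ equal $1+2s$ and $1-2s$ on the two halves of $[0,1]$. Then $\TV(g,f_2)=s$ and $\rho_\alpha(g,f_2)=1-2\alpha(1-\alpha)s^2+O(s^4)$. Choose $s$ to make this equal to $1-\epsilon$. Then $f_2$ is selected from $\{f_1,f_2\}$, and $\TV(f_2,f_1)\ge s-\epsilon$. The two bounds agree to first order.
\end{proof}

These methods also tolerate any fraction of gross errors below one half, as is familiar for disparities \cite{Lindsay}. Let $g\ge(1-\epsilon)f_{\theta_0}$, let $\theta\in T_\alpha(g)$, and let $\eta=\int\min(f_\theta,f_{\theta_0})$. H\"older's inequality on $\{f_{\theta_0}>f_\theta\}$ and on its complement gives
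\[
(1-\epsilon)^{1-\alpha}\le\rho_\alpha(g,f_\theta)\le\eta^\alpha+(\eta+\epsilon)^{1-\alpha}.
\]
For $\epsilon<\frac12$ the overlap $\eta$ is thus bounded away from zero, uniformly over models.

Robustness does exclude two convenient properties of maximum likelihood.
\begin{description}
\item[P1] If $\theta$ is the only value selected for both $g$ and $g'$, then it is selected for $(g+g')/2$.
\item[P2] If $\theta$ is the only value selected for the marginal law of $X$, and for the conditional law of $Y$ given $X=x$ for every $x$, then it is selected for the joint law of $(X,Y)$.
\end{description}

\begin{Theorem}\label{ml}
Among the methods $T_D$ with $D$ in (\ref{list}), maximum likelihood has P1 and P2 on finite positive problems. Every other one violates both, already for models with two members. In particular, no method satisfying the conditions of Theorem \ref{general} in setting (ii) has either property.
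\end{Theorem}

\begin{proof}
For $J_0$ the properties follow from linearity of $\int g\log f_\theta$ in $g$ and from the chain rule. Now let $D\ne J_0$.

For P1, take $f_1=(\frac13,\frac13,\frac16,\frac16)$, $f_2=(\frac16,\frac16,\frac13,\frac13)$ and $g_s=(\frac14+s,\frac14-s,\frac14,\frac14)$. Then $D(g_s,f_1)-D(g_s,f_2)$ is a nonzero multiple of $\psi(\frac14+s)+\psi(\frac14-s)-2\psi(\frac14)$, where $\psi(t)=t^{1-\alpha}$ or $\log t$. So $g_0$ gives a tie, while $g_{1/8}$ and $g_{-1/8}$ strictly prefer the same member. Move the other member slightly toward $g_0$. By convexity it becomes the only one selected for $g_0$, and the two strict preferences persist.

For P2, let $X$ and $Y$ be binary. Let the laws of $X$ under $g,f_1,f_2$ be $(\frac12,\frac12)$, $(\frac13,\frac23)$ and $(\frac23,\frac13)$. Given $X=1$, let all three laws of $Y$ agree. Given $X=2$, let $Y$ have law $g'$ under $g$, and law $f'\neq g'$ under both $f_1$ and $f_2$. All three component problems are ties. In the joint problem, $D(g,f_1)-D(g,f_2)$ is a nonzero multiple of $1-\rho_\alpha(g',f')$ or of $K(f',g')$, so one member wins strictly. Move that member slightly away from $g$ in each component problem. It then loses all three and still wins the joint problem.

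Both examples carry over to setting (ii) by using unit cells.
\end{proof}

Every method that minimizes an expected loss $\int L(x,\theta)g(x)\,dx$ has P1, even if $L$ depends on the whole model. So none of the robust methods of Theorem \ref{general} is an M-functional, which accounts for the role of a density estimate in \cite{Beran,WH}. The failure of P1 also separates the two Bayesian methods. If the posterior gives equal mass to $g_{1/8}$ and $g_{-1/8}$ in the example, BMH is certain of one parameter value and MHB returns the other.

\section{Demonstration}

We first show that efficiency needs both A3 and A4. Least squares, which minimizes $\sum_x(g-f_\theta)^2$, is a density power divergence method \cite{BHHJ}. It satisfies A1--A3 and A5. The method that maximizes $\sum_xgf_\theta/(\sum_xf_\theta^2)^{1/2}$ belongs to the family studied in \cite{JHHB}. It satisfies A1, A2, A4 and A5. Table \ref{tab} gives their influence functions, found by linearizing the first order conditions, in the model $f_\theta=(\frac12+\theta,\frac14-\theta,\frac14)$ at $\theta=0$. Neither attains the information bound.

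\begin{table}[htb]
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Method & Strata & Pairs & Influence function & Variance\\ \hline
Least squares & yes & no & $(3,-5,-1)/8$ & $11/64$\\ \hline
Normalized inner product & no & yes & $(4,-7,-1)/11$ & $41/242$\\ \hline
Any method of Theorem \ref{general} & yes & yes & $(1,-2,0)/3$ & $1/6$\\ \hline
\end{tabular}
\end{center}
\caption{Exact asymptotic variances in a trinomial model with Fisher information $6$.}\label{tab}
\end{table}

Each of the other conditions is needed in Theorem \ref{main}. Minimizing $jK(g,f_j)$ violates only A1. Maximizing $\sum_xgf_j$ violates only A2. Minimizing Hellinger distance and breaking ties by likelihood violates only A5.

The restriction $m\ge3$ is needed as well. For $m=2$, select $1$ or $2$ according as
\[
\sum_x\Big(g-\frac{f_1+f_2}2\Big)\log\frac{f_1}{f_2}
\]
is positive or negative, and select both if it is zero. This statistic is averaged over strata and doubled by pairing, and the method satisfies A1--A5. It has P1, but differs from maximum likelihood when $K(f_1,f_2)\ne K(f_2,f_1)$. By Theorem \ref{ml} it is not given by any disparity in (\ref{list}).

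\section{Discussion}

This paper shows that a Fisher consistent, continuous and label-free method which respects strata and pairs has to be a minimum disparity method, and lists all such methods. Within this class robustness costs no first order efficiency, because every member is efficient. Its cost is the loss of P1 and P2. The failure of P2 is relevant to the extensions to regression and time series proposed in \cite{WH}: a robust method of this class can reach one answer from all the conditional laws and another from the joint law.

The scope of the results is set by the conditions. They concern the population functional, and they are imposed on all finite or all compact models. Methods defined only for smooth families are not covered. Condition A1 excludes methods that use the geometry of the sample space, such as smoothing both data and model with a fixed kernel \cite{BL}. The optimality of Hellinger distance in Theorem \ref{bias} concerns the worst case over models as $\epsilon\to0$, and another $\alpha$ may do better in a particular model. It would be useful to know whether the same list results when the conditions are imposed on smooth families alone.

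\end{document}
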